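\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algcompatible}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Sym}{Sym}
\allowdisplaybreaks

\title{Sharp Convergence Rates for \\ Flip-Flop QR Factorization with Column Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of the flip-flop iteration, which alternates column pivoted QR factorization with transposition. Its first two sweeps form Stewart's pivoted QLP decomposition. Let $\sigma_1,\dots,\sigma_n$ be the singular values and $d_1,\dots,d_n$ the diagonal after $q$ sweeps. For all $n\ge2$ and $q\ge1$, the worst-case value of $\frac1n\sum_j(\sigma_j/d_j)^2-1$ equals, up to absolute constants, the smaller of $n^2/q^2$ and the $(q-1)$-fold iterate of $\ln(1+x)$ at $n$. It is thus of order $n$ for pivoted QR, $\log n$ for QLP, and $\log\log n$ after a third sweep. Reducing it to $\varepsilon^2$ takes $\Theta(\log^*n+\min(\varepsilon^{-2},n/\varepsilon))$ sweeps. No assumption is made on gaps, on conditioning, or on the success of the first factorization. Individual singular values behave very differently: for $q\le(k/\ln n)^{1/5}$, the worst ratio $d_k/\sigma_k$ is $\exp(\Theta(k/q^2))$ up to a constant factor.
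\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ have rank $n\ge2$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. Truncating its singular value decomposition (SVD) after $k$ terms gives a best rank-$k$ approximation $A_k$, with $\|A-A_k\|_F^2=\sum_{j>k}\sigma_j^2$. Triangular factorizations are often used to estimate this information at lower cost. The standard one is QR factorization with column pivoting (QRCP) \cite{BG}.

Stewart \cite{St} applied QRCP a second time, to the transpose of the triangular factor, and called the result the pivoted QLP decomposition. In his experiments the second diagonal followed the singular values with ``considerable fidelity'', and far more closely than the first. Further sweeps amount to the Cholesky LR algorithm with diagonal pivoting at each step. One or two such sweeps also precondition accurate Jacobi methods \cite{VH,DrV}.

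Existing explanations need extra hypotheses or a different algorithm. Huckaby and Chan \cite{HC} pivot only in the first sweep, rely on that sweep to reveal the rank, and obtain bounds in terms of a gap $\sigma_{k+1}/\sigma_k$. Rates for the unpivoted iteration also depend on gaps \cite{MS,CI}. Duersch and Gu \cite{DG} gave a fast randomized variant, TUXV, with empirical support. Feng, Xiao and Gu \cite{FXG}, whose paper is our starting point, obtained guarantees by adding column swaps that make the first factorization spectrum-revealing. For one sweep without swaps, exponentially large errors are possible \cite{Ka,GE,DGTY}, although decay of the singular values does imply decay of the residuals \cite{DPW,Gi}. We know of no earlier convergence rate for the fully pivoted iteration that is uniform over all matrices.

In this paper we find such a rate and prove it optimal. Let $d_1\ge\dots\ge d_n>0$ be the diagonal after $q$ sweeps. Since $\prod d_j=\prod\sigma_j$, we may define
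\begin{equation}\label{eq:E}
E_q(A)\stackrel{def}{=}\frac1n\sum_{j=1}^n\frac{\sigma_j^2}{d_j^2}-1=\frac1n\sum_{j=1}^nf\Big(\frac{\sigma_j^2}{d_j^2}\Big),\qquad f(x)=x-1-\ln x\ge0 .
\end{equation}
We have $f(x^2)\ge(x-1)^2$, and $f(x^2)\sim2(x-1)^2$ as $x\to1$. So $E_q$ is a mean squared relative error, in which large overestimates of $\sigma_j$ count logarithmically. Let $\mathcal E(n,q)$ be its supremum over all $A$ and all ways of breaking ties. Let $\varphi_s$ be the $s$-fold iterate of $\varphi(x)=\ln(1+x)$. Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, is that for absolute constants $c,C>0$ and all $n\ge2$, $q\ge1$,
\begin{equation}\label{eq:law}
c\,\min\Big(\varphi_{q-1}(n),\frac{n^2}{q^2}\Big)\le\mathcal E(n,q)\le C\,\min\Big(\varphi_{q-1}(n),\frac{n^2}{q^2}\Big).
\end{equation}
Each early sweep replaces the worst-case error by its logarithm. This gives Stewart's observation a precise form that holds for every matrix. We also show that averaging over $j$ is unavoidable: for any fixed $q$, the ratio $d_k/\sigma_k$ can grow exponentially in $k$, at a worst-case rate of order $1/q^2$ (Theorems \ref{thm:single} and \ref{thm:hidden}).

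Section \ref{sec:prelim} collects background. Section \ref{sec:ff} states the iteration and proves the upper bounds, including one for low-rank approximation. Section \ref{sec:ex} constructs the matrices that attain them. One proof is deferred to the appendix. All arithmetic is exact.

\section{Preliminaries and Background}\label{sec:prelim}
\subsection{QRCP}
Let $R=(r_{ij})$ be $n\times n$ upper triangular with diagonal $d_j>0$. Write $R=DU$ with $D=\Diag(d_1,\dots,d_n)$ and $U=(u_{ij})$ unit upper triangular. Call $R$ \emph{pivoted} if
\begin{equation}\label{eq:piv}
c_{ij}\stackrel{def}{=}\sum_{l=i}^jr_{lj}^2\le d_i^2\qquad(i\le j).
\end{equation}
QRCP computes $A\Pi=QR$ with $R$ pivoted. If the unpivoted QR factor satisfies \eqref{eq:piv} strictly for $i<j$, then QRCP makes no interchange. From \eqref{eq:piv} and $\sigma_i(R)\le\|R(i:n,i:n)\|_F$,
\begin{equation}\label{eq:basic}
d_1\ge\dots\ge d_n,\quad|u_{ij}|\le1,\quad\|R(i,:)\|_2\le\sqrt n\,d_i,\quad\sigma_i(R)\le\sqrt n\,d_i .
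\end{equation}
We write $\chol(G)$ for the upper triangular Cholesky factor of $G$, and $x_+=\max(x,0)$.

\subsection{Singular Value Inequalities}
We use three classical facts, all found in \cite{Bh}. The product $d_1\cdots d_k$ is at most $\sigma_1(R)\cdots\sigma_k(R)$ (Weyl). The squared norms of any $k$ rows of $R$ sum to at most $\sum_{j\le k}\sigma_j(R)^2$ (Ky Fan). The third is the following.

\begin{theorem}[Gelfand--Naimark]\label{thm:GN}
For nonsingular $X,Y\in\mathbb R^{n\times n}$, the vector $(\ln\sigma_j(XY)-\ln\sigma_j(X))_j$ is majorized by $(\ln\sigma_j(Y))_j$. In particular, $\sum_j\sigma_j(XY)^2/\sigma_j(X)^2\le\|Y\|_F^2$.
\end{theorem}

\subsection{Iterated Logarithms}
Let $\ell=\ell(n)$ be the least $s\ge0$ with $\varphi_s(n)\le3$. Then $\ell=\log^*n+O(1)$ and $\ell\le\sqrt n$. Differentiation shows that $\varphi(x)\ge2x/(2+x)$ for $x\ge0$, and that $\varphi(x)\le3x/(3+x)$ for $0\le x\le3$. Hence $\varphi_{q-1}(n)\ge2/q$, and
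\begin{equation}\label{eq:phi}
\frac1{\varphi(x)}\ge\frac1x+\frac13\quad(0<x\le3),\qquad\varphi_{q-1}(n)\le\frac3{q-\ell}\quad(q>\ell).
\end{equation}

\section{Pivoted Flip-Flop Iteration}\label{sec:ff}
\subsection{The Iteration}
\begin{algorithm}
\caption{Pivoted Flip-Flop Iteration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} Matrix $A\in\mathbb R^{m\times n}$ of rank $n$. Number of sweeps $q$.
\STATE \textbf{Outputs:} Upper triangular $R_q\in\mathbb R^{n\times n}$ with the singular values of $A$.
\STATE \textbf{Algorithm:}
\STATE Compute $A\Pi_1=Q_1R_1$ by QRCP.
\FOR{$t=2:q$}
\STATE Compute $R_{t-1}^T\Pi_t=Q_tR_t$ by QRCP.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} costs $O(mn^2+qn^3)$ operations. We write $R_t=D_tU_t$ as above, with diagonal $d_j^{(t)}$, and set
\[
\mu_t\stackrel{def}{=}\frac1n\|U_t-I\|_F^2=\frac1n\|U_t\|_F^2-1 .
\]
Note that the column norms of $R_{t+1}$ are a permutation of the row norms of $R_t$.

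The matrix $A$ equals $R_q$ or $R_q^T$ multiplied by orthonormal factors. Setting the last $n-k$ rows of $R_q$ to zero gives a rank-$k$ approximation $A_{q,k}$ with
\[
\|A-A_{q,k}\|_F^2=\sum_{i>k}\|R_q(i,:)\|_2^2 .
\]
For $q=2$ it is $AVV^T$ with $V=\Pi_1Q_2(:,1:k)$, the same form as in \cite{DG,FXG}. Unlike those papers, we complete every factorization and pivot in every sweep.

\subsection{Quality Analysis of the Whole Spectrum}
We begin with two consequences of the pivoting rule.

\begin{lemma}\label{lem:int}
If $R$ is pivoted and $\psi$ is nonincreasing on $(0,\infty)$, then
\[
\sum_{i<j}r_{ij}^2\,\psi(d_i^2)\le\int_{d_j^2}^{c_{1j}}\psi(s)\,ds\qquad(1\le j\le n).
\]
\end{lemma}
\begin{proof}
The intervals $[c_{i+1,j},c_{ij}]$, $i<j$, partition $[d_j^2,c_{1j}]$. The $i$th has length $r_{ij}^2$ and lies to the left of $d_i^2$.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $P_k^{(t)}$ be the sum of the $k$ largest squared row norms of $R_t$. Then
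\[
P_k^{(t+1)}-P_k^{(t)}\ge\sum_{j>k}R_{t+1}(k,j)^2 .
\]
\end{lemma}
\begin{proof}
Let $R=R_{t+1}$ and $v_j=\|R(1:k,j)\|_2^2$, so that $\sum_jv_j\le P_k^{(t+1)}$. Let $J$ index the $k$ longest columns of $R$, so that $P_k^{(t)}=\sum_{j\in J}c_{1j}$. We have
\[
\begin{array}{ll@{\qquad}ll}
v_j=c_{1j}&(j\in J,\ j\le k),& v_j\ge c_{1j}-d_k^2+r_{kj}^2&(j\in J,\ j>k),\\[2pt]
v_j\ge d_k^2&(j\notin J,\ j\le k),& v_j\ge r_{kj}^2&(j\notin J,\ j>k).
\end{array}
\]
The second relation holds because $c_{1j}-v_j=c_{kj}-r_{kj}^2$. The second and third cases contain equally many indices, so the terms $d_k^2$ cancel when we sum over $j$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $A$ and $t\ge1$, we have $\mu_{t+1}\le\ln(1+\mu_t)$. Moreover, for every $q\ge1$,
\[
E_q(A)\le\mu_q\le\min\Big(\varphi_{q-1}(n),\Big(\frac{144\,n}q\Big)^2\Big).
\]
\end{theorem}
\begin{proof}
Theorem \ref{thm:GN} applied to $D_qU_q$ gives $E_q(A)\le\mu_q$.

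Apply Lemma \ref{lem:int} to $R_{t+1}$ with $\psi(s)=1/s$ and sum over $j$. Using $\det R_{t+1}=\det R_t$ and then concavity of the logarithm,
\begin{align*}
n\mu_{t+1}&\le\ln\frac{\prod_j\|R_{t+1}(:,j)\|_2^2}{(\det R_{t+1})^2}=\ln\frac{\prod_i\|R_t(i,:)\|_2^2}{(\det R_t)^2}\\
&=\sum_i\ln\|U_t(i,:)\|_2^2\le n\ln(1+\mu_t).
\end{align*}
So $\mu_t$ is nonincreasing. Since $\mu_1\le n$ by \eqref{eq:basic}, we get $\mu_q\le\varphi_{q-1}(n)$.

For the remaining bound, fix $t$ and put
\[
x_i=\big(\sigma_i/d_i^{(t)}\big)^2,\qquad\xi_i=\|U_t(i,:)\|_2^2-1+(1-x_i)_+ .
\]
We have $f(x)\ge(1-x)_+^2/2$ and $\sum_if(x_i)\le n\mu_t$. With the Cauchy--Schwarz inequality, this gives for every index set $I$
\begin{equation}\label{eq:xi}
\|R_t(i,:)\|_2^2-\sigma_i^2\le\big(d_i^{(t)}\big)^2\xi_i,\qquad\sum_{i\in I}\xi_i\le n\mu_t+\sqrt{2|I|\,n\mu_t}.
\end{equation}
Now let $t\ge13n$, so that $n\mu_t\le1/4$ by \eqref{eq:phi}. Summing Lemma \ref{lem:rows} over all later sweeps and using Ky Fan's inequality,
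\begin{align*}
\sum_{s>t}\sum_{j>k}R_s(k,j)^2&\le\sum_{i\le k}\big(\sigma_i^2-\|R_t(i,:)\|_2^2\big)\\
&=\sum_{i>k}\big(\|R_t(i,:)\|_2^2-\sigma_i^2\big)\le2n\sqrt{\mu_t}\,\big(d_k^{(t)}\big)^2 .
\end{align*}
For $s\ge t$ we have $\|U_s-I\|_2\le1/2$, and hence $d_k^{(t)}\le2\sigma_k\le3d_k^{(s)}$. Divide by $(d_k^{(t)})^2$ and average over $k$ to obtain
\[
t\mu_{2t}\le\sum_{s>t}\mu_s\le18\,n\sqrt{\mu_t}.
\]
Thus $y(t)=t^2\mu_t/n^2$ satisfies $y(2t)\le72\sqrt{y(t)}$. Since $y(13n)\le72^2$, the same bound holds at every $t=2^i\cdot13n$. Monotonicity of $\mu_t$ gives $\mu_q\le(144n/q)^2$ for $q\ge13n$. For $\ell<q<13n$ this bound follows from $\mu_q\le3$, and for $q\le\ell\le\sqrt n$ it follows from $\mu_q\le n$.
\end{proof}

The ratio of a Gram determinant to the product of its diagonal entries, which drives the first half of this proof, is the Hadamard measure. Demmel and Veseli\'c \cite{DeV} used it to study Jacobi's method and its preconditioning by a pivoted Cholesky step. Row and column scalings of a pivoted factor are compared in \cite{DrV}. Lemma \ref{lem:int} is what turns this measure into a recursion. The recursion also tolerates approximate pivoting: if only $c_{ij}\le g^2d_i^2$ holds, the same lines give $\mu_{t+1}\le g^2\ln(1+\mu_t)$.

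\begin{corollary}\label{cor:lowrank}
Let $0<\varepsilon<1$. For all but at most $4n\mu_q/\varepsilon^2$ of the ranks $k\in\{0,\dots,n-1\}$,
\[
(1-\varepsilon)\|A-A_{q,k}\|_F^2\le\|A-A_k\|_F^2 .
\]
\end{corollary}
\begin{proof}
Use \eqref{eq:xi} with $t=q$. If the inequality fails at $k$, then $\sum_{i>k}d_i^2(\xi_i-\varepsilon)>0$. As $d_i$ is nonincreasing, summation by parts gives an interval starting at $k+1$ on which $\xi_i$ has mean above $\varepsilon$. Choose such intervals from left to right, each starting at the first failing index $k+1$ not yet covered. They are disjoint, and their union $I$ covers every failure. If $I$ is nonempty, then $\varepsilon|I|<n\mu_q+\sqrt{2|I|n\mu_q}$, which forces $|I|<4n\mu_q/\varepsilon^2$.
\end{proof}

So after $\ell+\lceil12/(\delta\varepsilon^2)\rceil$ sweeps, one factorization is nearly as good as the truncated SVD at all but a fraction $\delta$ of the ranks.

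\subsection{Quality Analysis of Individual Singular Values}
Since $R_q=D_qU_q$, every $k$ satisfies
\begin{equation}\label{eq:all}
\big|\sigma_k/d_k^{(q)}-1\big|\le\|U_q-I\|_2\le\sqrt{n\mu_q}.
\end{equation}
Hence $\ell+\lceil3n/\varepsilon^2\rceil$ sweeps give all singular values to relative accuracy $\varepsilon$. For small $q$, underestimates are limited to a factor $\sqrt n$ by \eqref{eq:basic}. Bounding overestimates takes a different argument.

\begin{lemma}\label{lem:growth}
If $R=DU$ is pivoted and $i\le j$, then
\[
\ln|U^{-1}(i,j)|\le\Gamma\big(j-i,\ln(d_i/d_j)\big),\qquad\Gamma(r,X)\stackrel{def}{=}\min\big(r\ln2,\sqrt{2rX}\big).
\]
\end{lemma}
\begin{proof}
The numbers $x_j=U^{-1}(i,j)$ satisfy $x_i=1$ and $x_j=-\sum_{l=i}^{j-1}u_{lj}x_l$. So $|x_j|\le2^{j-i}$. For $p>0$ put $B_j=e^{(j-i)/(2p)}(d_i/d_j)^p$. If $|x_l|\le B_l$ for $i\le l<j$, then
\[
\frac{x_j^2}{B_j^2}\le\Big(\sum_{l<j}u_{lj}^2\,(d_j/d_l)^{2p}\Big)\Big(\sum_{s\ge1}e^{-s/p}\Big)\le\frac1p\cdot p=1,
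\]
by the Cauchy--Schwarz inequality and Lemma \ref{lem:int} with $\psi(s)=s^{-p-1}$. So $|x_j|\le B_j$ for all $j\ge i$. Take the infimum over $p$.
\end{proof}

\begin{theorem}\label{thm:single}
For every $A$, $q\ge1$ and $1\le k\le n$,
\[
\ln\frac{d_k^{(q)}}{\sigma_k}\le\frac{3k}{q(q+1)}+8\Big(\frac{k^2\ln n}q\Big)^{1/3}+(q+4)\ln n .
\]
\end{theorem}
\begin{proof}
Scale so that $\sigma_k=1$. Put $L=\ln n$, $Y=(kL^2/q^2)^{1/3}$ and $H_j^{(t)}=\ln d_j^{(t)}$.

Pivoting permutes the indices, so we first replace the index by a quantity that does not depend on $t$. With $\chi(x)=\min(1,x_+)$, define
\[
J(H)=\sum_{l\le k}\chi\Big(\frac{\ln\sigma_l-H}Y\Big),\qquad J_t(H)=\sum_{l\le n}\chi\Big(\frac{H_l^{(t)}-H}Y\Big).
\]
The function $J$ is nonincreasing and $(k/Y)$-Lipschitz, with $0\le J\le k$. For $H\ge0$, Weyl's inequality and \eqref{eq:basic} give
\[
0\le\sum_{l\le k}(\ln\sigma_l-H)_+-\sum_{l\le n}\big(H_l^{(t)}-H\big)_+\le kL/2 .
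\]
Subtracting the same relation at $H+Y$ yields
\begin{equation}\label{eq:J}
|J_t(H)-J(H)|\le kL/(2Y)\qquad(H\ge0).
\end{equation}
The same two facts give $\sum_{l=k+1}^jH_l^{(t)}\le kL/2$ for $j>k$. Hence $H_j^{(t)}\ge L$ implies $j\le2k$.

By a dimension count, there is a unit vector $y_q$ supported on the first $k$ coordinates and lying in the span of the left singular vectors of $R_q$ for $\sigma_k,\dots,\sigma_n$. Define $y_{t-1}=\Pi_tR_t^Ty_t$ for $t=q,\dots,1$. Since $R_{t-1}R_{t-1}^T=\Pi_tR_t^TR_t\Pi_t^T$, each $y_t$ with $t\ge1$ is a combination of left singular vectors of $R_t$ for singular values at most $1$. So $\|y_t\|_2\le1$ for all $t\ge0$. If $\pi(i)$ is the $i$th pivot of sweep $t$, then
\begin{equation}\label{eq:y}
y_t(j)=e^{-H_j^{(t)}}\sum_{i\le j}U_t^{-1}(i,j)\,y_{t-1}(\pi(i)).
\end{equation}
Let $a_t=t(t+1)/3$, $\Delta_t=a_t-a_{t-1}=2t/3$, $b_0=0$ and
\[
b_t=b_{t-1}+\Delta_t\big(3L+2\sqrt{kY}\big)+2kL/Y+a_{t-1}L .
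\]
We claim that for $1\le t\le q$ and all $j$,
\begin{equation}\label{eq:claim}
\Delta_t\ln|y_t(j)|\le J\big(H_j^{(t)}\big)-a_tH_j^{(t)}+b_t .
\end{equation}

We use induction on $t$ and write $H_j=H_j^{(t)}$. If $H_j<L$, the right side is nonnegative and there is nothing to prove. So let $H_j\ge L$, whence $j\le2k$, and fix $i\le j$. The pivot $d_i^{(t)}$ is at most the norm of row $\pi(i)$ of $R_{t-1}$, so $H_i\le H_{\pi(i)}^{(t-1)}+L/2$. Also $\Delta_t\ge\Delta_{t-1}$ and $\ln|y_{t-1}(\pi(i))|\le0$. The induction hypothesis therefore gives
\begin{equation}\label{eq:old}
\Delta_t\ln|y_{t-1}(\pi(i))|\le J(H_i)-a_{t-1}H_i+b_{t-1}+(k/Y+a_{t-1})L/2 .
\end{equation}
For $t=1$ this holds because the right side is nonnegative.

Split $\{i,\dots,j\}$ into $I_1=\{l:H_l\ge H_j+Y\}$ and the remaining set $I_2$, and let $r=|I_1|$. Each $l\in I_1$ contributes $1$ to $J_t(H_j)$ and $0$ to $J_t(H_i)$. So \eqref{eq:J} gives $r\le J(H_j)-J(H_i)+kL/Y$. If $r>0$, block inversion gives
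\[
U_t^{-1}(i,j)=-\sum_{l\in I_1,\ l'\in I_2}U_t^{-1}(i,l)\,U_t(l,l')\,U_t^{-1}(l',j).
\]
By Lemma \ref{lem:growth}, applied directly when $r=0$,
\[
\ln|U_t^{-1}(i,j)|\le2L+\Gamma(r,H_i-H_j)+2\sqrt{kY}.
\]
We have $\Delta_t\ln2\le1$ for $t\le2$, and $\Delta_t^2\le2a_{t-1}$ for $t\ge3$. In both cases $\Delta_t\Gamma(r,X)\le r+a_{t-1}X$. Thus
\[
\Delta_t\ln|U_t^{-1}(i,j)|\le\Delta_t\big(2L+2\sqrt{kY}\big)+J(H_j)-J(H_i)+\frac{kL}Y+a_{t-1}(H_i-H_j).
\]
On adding \eqref{eq:old}, the terms in $H_i$ cancel. Since \eqref{eq:y} has at most $e^L$ terms, \eqref{eq:claim} follows.

Finally, some $j\le k$ has $|y_q(j)|\ge e^{-L}$. For this $j$,
\[
H_k^{(q)}\le H_j^{(q)}\le\frac{k+b_q+\Delta_qL}{a_q}\le\frac k{a_q}+2\sqrt{kY}+\frac{6kL}{qY}+(q+4)L .
\]
Substituting the value of $Y$ completes the proof.
\end{proof}

\section{Worst-Case Matrices}\label{sec:ex}
\subsection{Two Basic Examples}
For an upper triangular $T$ with positive diagonal, let $T_1=T$ and $T_{t+1}=\chol(T_tT_t^T)$. For $z\ge2$, call $T$ \emph{$(q,z)$-stable} if
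\begin{enumerate}
\item $q$ and the order of $T$ are at most $z$;
\item $\|T\|_2\le e^z$ and $\|T^{-1}\|_2\le e^z$;
\item each of $T_1,\dots,T_q$ satisfies $c_{ij}\le d_i^2-e^{-z}$ for all $i<j$.
\end{enumerate}
On such an input, Algorithm \ref{alg} makes no interchange and $R_t=T_t$ for $t\le q$.

\begin{lemma}\label{lem:had}
If $r\ge8$ is a power of two, there is a $(1,4r)$-stable $T$ with $E_1(T)\ge r/16$.
\end{lemma}
\begin{proof}
Let $H$ be an $r\times r$ Hadamard matrix with entries $\pm1$, and let
\[
T=\Diag(2^{-1},\dots,2^{-2r})\begin{pmatrix}I&H/2\\&I\end{pmatrix}.
\]
For $i<j$ we have $c_{ij}\le(\frac14+\frac13)d_i^2$. The norms of $T$ and $T^{-1}$ are at most $4^r(1+\sqrt r/2)$. This proves stability. The first $r$ rows are orthogonal, so $\sigma_j^2\ge(1+r/4)d_j^2$ for $j\le r$. Hence $E_1(T)\ge r/8-1/2\ge r/16$.
\end{proof}

\begin{lemma}\label{lem:sym}
There is an absolute $c_1>0$ with the following property. For integers $1\le N\le\sqrt q$, some $(q,4q)$-stable $T$ of order $N+1$ has $E_q(T)\ge c_1N^2/q^2$.
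\end{lemma}
\begin{proof}
Let $B_t=\left(\begin{smallmatrix}\alpha_t&\beta_t\\0&1/\alpha_t\end{smallmatrix}\right)$, with $\alpha_1^2=1+1/q$, $\beta_1=1/(2q)$ and $B_{t+1}=\chol(B_tB_t^T)$. Then
\[
\alpha_{t+1}^2=\alpha_t^2+\beta_t^2,\qquad\beta_{t+1}=\beta_t/(\alpha_t\alpha_{t+1}).
\]
So $\beta_t$ decreases, and $\alpha_t$ increases while staying below $\rho=\|B_1\|_2\le1+1/q$. It follows that $\beta_t\ge e^{-4}/(2q)$ for $t\le2q$, and so $\rho^2\ge\alpha_{2q}^2\ge\alpha_q^2+e^{-8}/(4q)$. Therefore
\[
\theta\stackrel{def}{=}\ln(\rho^2/\alpha_q^2)\ge1-\alpha_q^2/\rho^2\ge e^{-8}/(16q).
\]

Let $\Sym(B)$ be the restriction of $B^{\otimes N}$ to symmetric tensors, in the standard orthonormal basis indexed by $0,\dots,N$. This map preserves products and transposes. The matrix $\Sym(B_t)$ is upper triangular with entries
\[
r_{ij}=\binom j{j-i}^{1/2}\binom{N-i}{j-i}^{1/2}\alpha_t^{N-i-j}\beta_t^{j-i}\qquad(i\le j).
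\]
So $T=\Sym(B_1)$ has $T_t=\Sym(B_t)$, with diagonal $d_j=\alpha_t^{N-2j}$ and singular values $\rho^{N-2j}\in[e^{-1},e]$. For $i<j$,
\[
u_{ij}^2\le(N\beta_t/\alpha_t)^{2(j-i)}\le\frac1{4q},\qquad1-\frac{d_{i+1}^2}{d_i^2}=1-\alpha_t^{-4}\ge\frac1{2q}.
\]
Thus $r_{ij}^2\le(d_i^2-d_{i+1}^2)/2$. Summing gives $c_{ij}\le(d_i^2+d_j^2)/2\le d_i^2-e^{-2}/(4q)$, which proves stability. Finally,
\[
E_q(T)=\frac1{N+1}\sum_{j=0}^N\cosh\big(\theta(N-2j)\big)-1\ge\frac{\theta^2N(N+2)}6 .\qedhere
\]
\end{proof}

\subsection{Sharpness for the Whole Spectrum}
The next lemma, proved in the appendix, postpones any stable example by one sweep. The cost is one exponentiation of the size, and almost none of the error is lost.

\begin{lemma}\label{lem:delay}
There is an absolute $C_0\ge2$ such that, for every $(q,z)$-stable $T$, there is a $(q+1,e^{C_0z})$-stable $T'$ with $E_{q+1}(T')\ge E_q(T)-e^{-z}$.
\end{lemma}

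\begin{theorem}\label{thm:lower}
There is an absolute $c>0$ such that $\mathcal E(n,q)\ge c\min(\varphi_{q-1}(n),n^2/q^2)$ for all $n\ge2$ and $q\ge1$.
\end{theorem}
\begin{proof}
A stable example of order $\nu\le n$ yields one of order $n$ with at least half the error. Take a direct sum of $\lfloor n/\nu\rfloor$ copies and a diagonal block, scaled so that their ranges of singular values are disjoint. QRCP treats the blocks separately, and all terms $f(\cdot)$ in \eqref{eq:E} are nonnegative. With Lemma \ref{lem:sym} and $N=\min(n-1,\lfloor\sqrt q\rfloor)$, this gives
\begin{equation}\label{eq:direct}
\mathcal E(n,q)\ge\tfrac{c_1}8\min(1/q,n^2/q^2).
\end{equation}

Next let $T$ be $(q_0,z)$-stable with $q_0\le q$. We claim that
\begin{equation}\label{eq:tower}
2C_0z\le\varphi_{q-q_0}(n)\quad\Longrightarrow\quad\mathcal E(n,q)\ge\tfrac12E_{q_0}(T)-e^{-z}.
\end{equation}
Apply Lemma \ref{lem:delay} $s=q-q_0$ times, with parameters $z_0=z$ and $z_{i+1}=e^{C_0z_i}$. The total loss is at most $2e^{-z}$. Since $\varphi(2C_0z_{i+1})\le2C_0z_i$, we have $\varphi_s(2C_0z_s)\le2C_0z\le\varphi_s(n)$. So the final matrix has order at most $z_s\le n$, and \eqref{eq:tower} follows.

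Put $x=\varphi_{q-1}(n)$. If $x\ge64C_0$, choose a power of two $r\ge8$ with $8C_0r\le x<16C_0r$. Lemma \ref{lem:had} and \eqref{eq:tower} give $\mathcal E(n,q)\ge r/64\ge x/(1024C_0)$.

If $x<64C_0$, let $q_0=\lceil C_1/x\rceil\le2C_1/x$, where $C_1\ge6+256C_0$ is an absolute constant. By increasing $C_1$ we can make $q_0$ exceed any given absolute constant. If $q_0\ge q$, then \eqref{eq:direct} proves the theorem.

Otherwise, $\varphi_{q-q_0}(n)$ is obtained from $x$ by $q_0-1$ applications of $u\mapsto e^u-1$. By \eqref{eq:phi}, the value exceeds $3$ after $\lceil3/x\rceil\le q_0/2-1$ applications. Each later application at least doubles it. Hence $\varphi_{q-q_0}(n)\ge2^{q_0/2}\ge8C_0q_0$. Use Lemma \ref{lem:sym} for $q_0$ sweeps with $N=\lfloor\sqrt{q_0}\rfloor$. Then \eqref{eq:tower} gives
\[
\mathcal E(n,q)\ge\frac{c_1}{8q_0}-e^{-4q_0}\ge\frac{c_1}{16q_0}\ge\frac{c_1x}{32C_1}.\qedhere
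\]
\end{proof}

This completes the proof of \eqref{eq:law}. Together with \eqref{eq:phi} and $\varphi_{q-1}(n)\ge2/q$, it determines the iteration complexity. For $0<\varepsilon\le1$, the number of sweeps needed to guarantee $E_q(A)\le\varepsilon^2$ for all $A$ is
\[
\Theta\big(\log^*n+\min(\varepsilon^{-2},n/\varepsilon)\big).
\]

\subsection{Sharpness for Individual Singular Values}
In the last example, the smallest singular vector travels slowly through the coordinates as the sweeps proceed. The construction is modeled on a soliton of the Toda lattice; for the link between that lattice and the QR algorithm, see \cite{Sy}.

\begin{theorem}\label{thm:hidden}
For all $q\ge1$ and $1\le k\le n$, there is a nonsingular $A\in\mathbb R^{n\times n}$ with
\[
\frac{d_k^{(q)}}{\sigma_k}\ge\frac1{\sqrt2}\exp\Big(\frac{k-1}{800\,q^2}\Big).
\]
\end{theorem}
\begin{proof}
Appending a small diagonal block reduces the claim to $k=n$. Let $N=n-1$. We may assume $N\ge220q^2$, since otherwise $A=I$ suffices. Put
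\[
\kappa=\frac1{100q},\quad\delta=25\kappa^2,\quad h=\frac N{800q^2},\quad s_j=e^{h+\delta(N-j)}\quad(0\le j\le N).
\]
Let $\Sigma=\Diag(1,s_1,\dots,s_N)$ in the basis $e_0,\dots,e_N$. For $0\le t\le q$ define
\[
w_j(t)=(1-e^{-2\kappa})^{1/2}e^{\kappa j}s_j^{-t},\qquad f_j(t)=e_j+w_j(t)e_0,
\]
\[
z_j(t)=e_0-\sum_{l=1}^jw_l(t)e_l,\qquad\tau_j(t)=\|z_j(t)\|_2^2 .
\]
Then $\Sigma f_j(t-1)=s_jf_j(t)$. The orthogonal complement $W_j(t)$ of $f_1(t),\dots,f_j(t)$ is spanned by $z_j(t),e_{j+1},\dots,e_N$. So Gram--Schmidt applied to the $f_j(t)$ gives, with $t$ suppressed,
\[
b_j=(\tau_{j-1}/\tau_j)^{1/2}e_j+v_jz_{j-1},\qquad v_j=w_j(\tau_j\tau_{j-1})^{-1/2}.
\]

Let $\kappa_t=\kappa+t\delta\in[\kappa,2\kappa]$. Summing a geometric series gives $\tau_j(t)=1-\gamma_t+\gamma_te^{2\kappa_tj}$ with $0<\gamma_t\le1$. Differentiating its logarithm in $j$ shows that
\begin{equation}\label{eq:tau}
0\le\ln\frac{\tau_j}{\tau_{j-1}}\le4\kappa,\qquad0\le\ln\frac{\tau_{j+1}\tau_{j-1}}{\tau_j^2}\le4\kappa^2 .
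\end{equation}
The quotient $\|\Sigma z_j\|_2^2/\tau_j$ is a weighted mean of $1$ and of the numbers $s_j^2e^{2\delta l}$, $0\le l<j$. The weights of the latter are proportional to $e^{-2\kappa_tl}$. Dropping the value $1$ and including all $l\ge j$ increases the mean to
\[
s_j^2\,\frac{1-e^{-2\kappa_t}}{1-e^{-2(\kappa_t-\delta)}}\le s_j^2\,\frac\kappa{\kappa-\delta}\le e^{50\kappa}s_j^2 .
\]
The spanning vectors of $W_j(t)$ have disjoint supports, so
\begin{equation}\label{eq:tail}
\|\Sigma x\|_2^2\le e^{50\kappa}s_j^2\quad\text{for every unit }x\in W_j(t).
\end{equation}

Let unprimed quantities refer to time $t-1$ and primed ones to time $t$. Then $\Sigma(b_1,\dots,b_N)=(b_1',\dots,b_N')R$ with $R$ upper triangular. Using $(z_{i-1}')^T\Sigma z_{j-1}=\tau_{i-1}$ for $i\le j$, we find
\[
r_{ii}^2=s_i^2\,\frac{\tau_i'\,\tau_{i-1}}{\tau_{i-1}'\,\tau_i},\qquad r_{ij}=v_i'v_j\big(\tau_{i-1}-s_i^2\tau_{i-1}'\big)\quad(i<j).
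\]
By \eqref{eq:tau}, $r_{ii}^2\ge e^{-4\kappa}s_i^2$ and $r_{i+1,i+1}^2\le e^{-46\kappa^2}r_{ii}^2$. Also by \eqref{eq:tau},
\[
v_j^2\le\frac{4\kappa}{\tau_i}\quad(j>i),\qquad(v_i')^2\le\frac{w_i^2}{(s_i\tau_{i-1}')^2}\le\frac{4\kappa\tau_i}{(s_i\tau_{i-1}')^2}.
\]
The Cauchy--Schwarz inequality gives $\tau_{i-1}^2\le\tau_{i-1}'\|\Sigma z_{i-1}\|_2^2$. So $\tau_{i-1}\le2s_i^2\tau_{i-1}'$ by \eqref{eq:tail}. Therefore
\[
r_{ij}^2\le16\kappa^2s_i^2\le17\kappa^2r_{ii}^2<r_{ii}^2-r_{i+1,i+1}^2\qquad(i<j).
\]
Summing over rows shows that $R$ satisfies \eqref{eq:piv} strictly.

Complete $b_1(0),\dots,b_N(0)$ to an orthogonal matrix $B_0$, and let $A=\Sigma B_0$, so that $\sigma_n=1$. QRCP is unaffected by an orthogonal factor on the left. So sweep $t$ of Algorithm \ref{alg} is equivalent to the QRCP factorization $\Sigma B_{t-1}\Pi_t=B_tR_t$.

Let $k_t=N-110qt$. We show by induction that sweep $t$ selects columns $1,\dots,k_t$ in order, so that the first $k_t$ columns of $B_t$ are the $b_j(t)$. Consider step $i\le k_t$. Column $i$ beats columns $i+1,\dots,k_{t-1}$ because $R$ is strictly pivoted. Each later column is $\Sigma x$ for a unit $x\in W_{k_{t-1}}(t-1)$. By \eqref{eq:tail} its squared norm is at most $e^{50\kappa-220q\delta}s_i^2=e^{-5\kappa}s_i^2<r_{ii}^2$. This completes the induction.

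Put $K=k_q\ge N/2$. The last column selected in sweep $q$ is $\Sigma x$ for a unit $x\in W_K(q-1)$. The last row of $(\Sigma B_{q-1}\Pi_q)^{-1}$ shows that $d_n^{(q)}=1/\|\Sigma^{-1}x\|_2$. Since $\kappa N\ge2.2$,
\[
\tau_K(q)-1\ge s_0^{-2q}(e^{2\kappa K}-1)\ge e^{-3\kappa N/4}(e^{\kappa N}-1)\ge1 .
\]
Hence $\tau_K(q-1)\ge s_N^2(\tau_K(q)-1)\ge s_N^2\tau_K(q)/2$. As $\Sigma^{-1}z_K(q-1)=z_K(q)$, disjointness of supports gives $\|\Sigma^{-1}x\|_2^2\le2/s_N^2$. Thus $d_n^{(q)}\ge e^h/\sqrt2$.
\end{proof}

For $q\le(k/\ln n)^{1/5}$, Theorems \ref{thm:single} and \ref{thm:hidden} place the worst value of $\ln(d_k^{(q)}/\sigma_k)$ between $(k-1)/(800q^2)-\frac12$ and $16k/q^2$. Theorem \ref{thm:hidden} also shows that $o(\sqrt{n/\log n})$ sweeps cannot estimate every singular value within a polynomial factor. So a few extra sweeps cannot replace the swaps of \cite{FXG} when a guarantee is needed at a prescribed index.

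\section{Conclusions}
We determined the worst-case mean error of the pivoted flip-flop iteration, up to absolute constants, for every dimension and number of sweeps. It passes through three regimes: iterated logarithms of $n$, then $1/(q-\ell)$, and finally $n^2/q^2$. The first regime shows that the second factorization in QLP improves the worst case exponentially. For a single singular value, the worst case remains exponential in $k$ after any fixed number of sweeps, with rate of order $1/q^2$.

One question is not settled here. The number of sweeps needed to bring every diagonal entry within a factor of two of its singular value is at least $\sqrt{n-1}/29$ by Theorem \ref{thm:hidden}, and at most $13n$ by \eqref{eq:all}. We do not know its exact order. Our results also do not cover the truncated factorizations used in TUXV.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:delay}}
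Let $T$ have order $\nu$, and put $S=e^z$. We build a row-graded matrix whose second sweep nearly reproduces many scaled copies of $T$.

\paragraph{The ungraded matrix.}
Set $b=\lceil S^8\rceil$, $M=\nu b$ and $p=\lceil2zS\rceil$. Define the $M\times M$ matrices
\[
G=I_b\otimes(4S^2T^TT),\qquad D=I_b\otimes\Diag\big(\sqrt{1-i/(2\nu)}\big)_{i=1}^\nu .
\]
Then $4I\preceq G\preceq4S^4I$ and $\frac12I\preceq D^2\preceq I$. Starting from $F_1=D^2$, define for $a=1,\dots,p$
\[
Y_a=(G-F_a)^{1/2}O_a,\qquad F_{a+1}=D(I-Y_a^TG^{-1}Y_a)D,
\]
with $O_a$ orthogonal. By induction $0\preceq F_a\preceq I$, because $Y_aY_a^T\preceq G$.

We choose $O_a$ so that all entries of $Y_a$ have modulus at most $1/(2\sqrt\nu)$. To see that this is possible, take $O_a$ Haar distributed. The rows of $Y_a$ have norm at most $2S^2$. A coordinate of a uniform unit vector in $\mathbb R^M$ exceeds $\theta$ in modulus with probability at most $2e^{-M\theta^2/2}$ \cite[Lemma 2.2]{Ba}. So the probability of failure is at most $2M^2e^{-b/(32S^4)}$, which is less than $1$ since $S\ge e^2$.

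Let $X$ be block upper bidiagonal, with $p+1$ diagonal blocks $D$ and superdiagonal blocks $Y_1,\dots,Y_p$. Its order is $\nu'=(p+1)M$. In the block Cholesky factorization of $XX^T$, induction shows that the $a$th pivot block is $F_a+Y_aY_a^T=G$ for $a\le p$. Hence the first $pb$ diagonal blocks of size $\nu$ in $\chol(XX^T)$ all equal $2ST$.

Since $\|X\|_2\le3S^2$ and $\det X\ge2^{-\nu'}$, both $\|X\|_2$ and $\|X^{-1}\|_2$ are at most $K=(6S^2)^{\nu'}$. Note that $K\ge\max(\nu',S^4,100)$.

\paragraph{Grading.}
Divide the first $pM$ indices into consecutive groups of size $\nu$, and the last $M$ into singletons. Let $g(i)\in\{0,1,\dots\}$ be the number of the group containing $i$. Put
\[
\eta=K^{-20}(8K^2)^{-q-1},\qquad\Lambda=\Diag\big(\eta^{g(i)}\big),\qquad T'=\Lambda X .
\]
Then $T_t'=\Lambda X_t$, where $X_1=X$ and $X_{t+1}=\Lambda^{-1}\chol(X_tX_t^T)\Lambda$. Conjugation by $\Lambda$ multiplies the $(i,j)$ entry by $\eta^{g(j)-g(i)}$. So it fixes the diagonal blocks and does not increase the Frobenius norm of an upper triangular matrix.

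Let $Z_2$ be the block diagonal part of $\chol(XX^T)$ with respect to the groups, and let $Z_{t+1}=\chol(Z_tZ_t^T)$. The first $pb$ blocks of $Z_{t+1}$ equal $2ST_t$. All singular values of $Z_t$ lie in $[1/K,K]$, and $\|X_2-Z_2\|_F\le\eta K^2$.

To follow the error, differentiate $C=\chol(ZZ^T)$. The upper triangular matrix $V=(dC)C^{-1}$ satisfies
\[
V+V^T=C^{-T}\big((dZ)Z^T+Z(dZ)^T\big)C^{-1},
\]
and $Z^TC^{-1}$ is orthogonal. Since $\|V\|_F\le\|V+V^T\|_F$, we get $\|dC\|_F\le2\|Z\|_2\|Z^{-1}\|_2\|dZ\|_F$. So $Z\mapsto\chol(ZZ^T)$ is $8K^2$-Lipschitz on the ball of radius $1/(2K)$ about $Z_t$. By induction,
\begin{equation}\label{eq:close}
\|X_t-Z_t\|_F\le\eta K^2(8K^2)^{t-2}\le K^{-20}\qquad(2\le t\le q+1).
\end{equation}

\paragraph{Stability.}
We claim that for $t\le q+1$ and $i<j$,
\begin{equation}\label{eq:group}
\sum_{l\ge i,\ g(l)=g(i)}X_t(l,j)^2\le X_t(i,i)^2-\tfrac12K^{-2}.
\end{equation}
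First let $t=1$. If $g(j)=g(i)$, the sum is $X(j,j)^2\le X(i,i)^2-1/(2\nu)$. Otherwise it is at most $1/4$ by the choice of the $O_a$, while $X(i,i)^2\ge1/2$.

For $t\ge2$, the matrix $Z_t$ satisfies \eqref{eq:group} with margin $K^{-2}$. Within a group this follows from the stability of $T$. Across groups the sum is zero and $Z_t(i,i)\ge1/K$. By \eqref{eq:close}, passing from $Z_t$ to $X_t$ changes each side by at most $3K^{-19}$. This proves \eqref{eq:group}.

In $T_t'$, the rows of later groups contribute at most $4K^2\eta^{2g(i)+2}$ to $c_{ij}$. Hence $c_{ij}\le d_i^2-\eta^{2\nu'}K^{-2}/4$. The norms of $T'$ and its inverse are at most $K\eta^{-\nu'}$. Each of $q+1$, $\nu'$, $\ln K$ and $\ln(1/\eta)$ is bounded by a fixed power of $S$. So $T'$ is $(q+1,S^{C_0})$-stable for an absolute $C_0\ge2$.

\paragraph{The error.}
By \eqref{eq:close}, $\|Z_{q+1}^{-1}X_{q+1}-I\|_2\le K^{-19}$. So the singular values and diagonal entries of $T_{q+1}'$ agree with those of $\Lambda Z_{q+1}$ to relative error $K^{-19}$.

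Block $g$ of $\Lambda Z_{q+1}$ has its singular values in $\eta^g[1/K,K]$, and these ranges are disjoint. Thus each of the first $pb$ groups of $\Lambda Z_{q+1}$ has exactly the ratios $\sigma_j^2/d_j^2$ of $T_q$. These ratios lie in $[S^{-4},S^4]$, so the perturbation changes each corresponding term $f(\cdot)$ of \eqref{eq:E} by less than $1/(2S)$. Drop the last $M$ terms, which are nonnegative. Since $E_q(T)\le\nu\le z$ by Theorem \ref{thm:upper},
\[
E_{q+1}(T')\ge\frac p{p+1}E_q(T)-\frac1{2S}\ge E_q(T)-\frac1S .
\]
This proves the lemma.\qed

\end{document}
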